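# THE EXACT PERTURBATION THRESHOLD OF TIKHONOV'S ALGORITHM AND SOME OF ITS CONSEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Let T be a maximal monotone operator on a real Hilbert space, having at least one zero. P. Tossings proved that the perturbed Tikhonov algorithm converges strongly to the zero of least norm when its parameters $\lambda_n$ tend to infinity, the computational errors vanish, and the perturbation levels $\delta_n$ satisfy $\lambda_n\delta_n\to0$. For each such T, we determine exactly which parameters and tolerances guarantee this convergence for all perturbations within the tolerances. Perturbations are measured through the resolvents of a fixed parameter $\mu\le\lambda_n$, on one ball whose interior contains the least norm zero. The exact coupling condition is $\limsup\lambda_n\delta_n\le\mu\,\tau(T)$, where $\tau(T)\in[0,+\infty]$ is a geometric constant, which can be finite and positive. The same constant gives the exact tolerances of the recursive prox-Tikhonov algorithm, for vanishing regularization and non-summable anchoring weights. For convex functions perturbed through their Moreau-Yosida approximations, the threshold is always $0$ or $+\infty$.*

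**Résumé.** — *Pour tout opérateur maximal monotone T d'un espace de Hilbert possédant un zéro, nous caractérisons les paramètres $\lambda_n\ge\mu$ et les tolérances qui garantissent la convergence forte de l'algorithme de Tikhonov perturbé vers le zéro de norme minimale. Les perturbations sont mesurées par les résolvantes de paramètre $\mu$, sur une boule contenant ce zéro dans son intérieur. La condition de couplage exacte est $\limsup\lambda_n\delta_n\le\mu\,\tau(T)$, où $\tau(T)$ est une constante géométrique.*

## 1. INTRODUCTION

Given a maximal monotone operator $T$ on a real Hilbert space $H$, we are concerned with the problem

(P) « Find $x\in H$ with $0\in Tx$ »,

and more precisely with its solution of least norm, $\bar x$. When $T$ is only known through maximal monotone approximations $T^n$, the *perturbed Tikhonov rule* is

$$\text{(PTR)}\qquad x_n=J^{T^n}_{\lambda_n}0+e_n,\qquad n\in\mathbb N^*,$$

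where $J^{T^n}_{\lambda}=(I+\lambda T^n)^{-1}$ and $e_n$ is a computational error.

The convergence of the unperturbed rule goes back to F. E. Browder [8]. P. Tossings ([15], theorem 4.3) proved that $x_n\to\bar x$ if $\lambda_n\to+\infty$, $e_n\to0$ and, for some $\mu>0$,

$$\lambda_n\,\delta_{\mu,\rho}(T^n,T)\to0,\qquad\forall\rho\ge0,\tag{1.1}$$

$\delta_{\mu,\rho}$ being the variational metric recalled in section 2. Other kinds of approximation, and Banach spaces, have been treated by Ya. Alber, D. Butnariu and G. Kassay [1] and by Ya. Alber and I. Ryazantseva [2]. Their general strong convergence theorems also ask that the perturbation be negligible with respect to $1/\lambda_n$.

Two extreme situations are understood. For linear ill-posed equations, a condition of this type is necessary (see R. Plato [13], proposition 3.5). Under a conditional stability estimate, which forces the solution to be unique, it is not (R. I. Boţ and B. Hofmann [7], proposition 2.2).

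In this paper we settle the question for every $T$ having a zero. We attach to $T$ two numbers $\ell(T),\tau(T)\in[0,+\infty]$. Fix $\rho>\|\bar x\|$ and let $\lambda_n\ge\mu$. Our main result, theorem 4.4, states that (PTR) converges to $\bar x$ for all data with $\delta_{\mu,\rho}(T^n,T)\le\delta_n$ and $\|e_n\|\le\varepsilon_n$ **if and only if**

$$\delta_n\to0,\qquad\varepsilon_n\to0,\qquad\liminf\lambda_n\ge\ell(T),\qquad\limsup\lambda_n\delta_n\le\mu\,\tau(T).$$

The number $\ell(T)$ expresses the known phenomenon of exact regularization (see M. P. Friedlander and P. Tseng [9]). The threshold $\tau(T)$ is, to our knowledge, new. It can be finite and positive, and in infinite dimension it is not determined by the solution set.

Section 2 contains preliminaries and section 3 studies the threshold. In section 4 we prove the characterization, together with its analogue for a recursive rule containing (PTR). Section 5 compares these results with earlier ones. Section 6 deals with convex optimization, and section 7 computes the threshold in examples.

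**Convention.** Throughout, $H\ne\{0\}$, the set $S$ of solutions of (P) is nonempty, $\bar x$ is its element of least norm, and $\mu>0$ is fixed. The operators $T$, $T'$, $T^n$ are maximal monotone. Convergence is strong unless otherwise stated. We write $a^+=\max\{a,0\}$ and $\inf\emptyset=+\infty$, and $\Psi_C$ is the indicator function of $C$.

## 2. RESOLVENTS AND VARIATIONAL METRICS

We use the following classical facts (see [5], chapters 20 and 23). The graph of $T$ is sequentially closed in $H_{\rm weak}\times H_{\rm strong}$. The values of $T$ and the set $S$ are closed and convex, and

$$\langle\bar x,s-\bar x\rangle\ge0,\qquad\forall s\in S.\tag{2.1}$$

The resolvent $J=J^T_\lambda$ has $S$ as its set of fixed points and satisfies

$$\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le\|x-y\|^2.\tag{2.2}$$

In particular, it is nonexpansive and monotone. Finally, for $\lambda,\nu>0$,

$$J^T_\lambda x=J^T_\nu\Big(\frac\nu\lambda\,x+\Big(1-\frac\nu\lambda\Big)J^T_\lambda x\Big).\tag{2.3}$$

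**DEFINITION 2.1** ([3], [15]): *For $0\le\rho\le+\infty$, we set*
$$\delta_{\mu,\rho}(T',T)=\sup_{\|x\|\le\rho}\|J^{T'}_\mu x-J^T_\mu x\|.$$

Our lower bounds for this metric use only translations of the graph.

**LEMMA 2.2:** *For $c\in H$, let $T_c$ be the maximal monotone operator $T_cx=T(x-c)-c/\mu$. Then*
$$J^{T_c}_\lambda p=c+J^T_\lambda\big(p+(\lambda/\mu-1)c\big),\qquad\forall p\in H,\ \forall\lambda>0.$$
*In particular, $\delta_{\mu,\rho}(T_c,T)=\|c\|$ for every $\rho$.*

*Proof:* The inclusion $p\in y+\lambda T_cy$ reads $p+(\lambda/\mu-1)c\in(y-c)+\lambda T(y-c)$. ■

The next estimates are standard.

**LEMMA 2.3:** *The curve $y(\lambda)=J^T_\lambda0$ is continuous on $]0,+\infty[$ and $\|y(\lambda)\|\le\|\bar x\|$. For $\lambda\ge\mu$,*
$$\|J^{T'}_\lambda0-y(\lambda)\|\le\frac\lambda\mu\,\delta_{\mu,\|\bar x\|}(T',T).$$

*Proof:* Inequality (2.2) at the points $0$ and $\bar x$ gives $\|y(\lambda)\|\le\|\bar x\|$. Then (2.3) gives $\|y(\lambda)-y(\nu)\|\le|1-\nu/\lambda|\,\|\bar x\|$.

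Put $\theta=\mu/\lambda$, $x=J_\lambda^{T'}0$ and $y=y(\lambda)$. By (2.3), $x=J^{T'}_\mu((1-\theta)x)$ and $y=J^T_\mu((1-\theta)y)$. Hence $\|x-y\|\le(1-\theta)\|x-y\|+\delta_{\mu,\|\bar x\|}(T',T)$. ■

We also need a property of a discounted form of the recursion of D. V. Lindley [11].

**LEMMA 2.4:** *Let $\alpha_n\in[0,1]$ with $\sum\alpha_n=+\infty$, let $b_n\in\mathbb R$, and set $w_0=0$, $w_n=[(1-\alpha_n)w_{n-1}+b_n]^+$. If $w_n\not\to0$, there are $\gamma>0$ and integers $k\ge m$, with $m$ arbitrarily large, such that*
$$\sum_{n=m}^kb_n\ge\gamma\Big(1+\sum_{n=m}^k\alpha_n\Big).$$

*Proof:* Choose $\omega>0$ with $w_n>2\omega$ infinitely often. If $w_n>\omega$ for $m\le n\le k$, then $b_n=w_n-w_{n-1}+\alpha_nw_{n-1}$ for these $n$, so
$$\sum_{n=m}^kb_n\ge w_k-w_{m-1}+\omega\sum_{n=m+1}^k\alpha_n.$$
If $w_n\le\omega$ infinitely often, there are arbitrarily late such intervals with $w_{m-1}\le\omega$ and $w_k>2\omega$, and $\gamma=\omega/2$ is suitable. Otherwise, the inequality holds for all large $m$ and all $k\ge m$. Since $\sum\alpha_n=+\infty$, the same $\gamma$ is then suitable for $k$ large enough. ■

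## 3. THE THRESHOLD OF A MAXIMAL MONOTONE OPERATOR

As in A. Auslender and J. P. Crouzeix [4], a sequence $(u_k)$ is called *stationary* if there are $v_k\in Tu_k$ with $v_k\to0$. The weak limits of its subsequences belong to $S$. We say that (P) is *well posed* if every stationary sequence converges to $\bar x$.

**DEFINITION 3.1:** *The threshold of $T$ is*
$$\tau(T)=\inf_{(u_k)}\ \liminf_{k\to+\infty}\frac{\langle\bar x,u_k-\bar x\rangle}{\|u_k-\bar x\|},$$
*the infimum being taken over all bounded stationary sequences with $\inf_k\|u_k-\bar x\|>0$. We also set*
$$\ell(T)=\inf\{\lambda>0:\ -\bar x/\lambda\in T\bar x\}.$$

Thus $\tau=\tau(T)$ is the least slope of $\frac12\|\cdot\|^2$ at $\bar x$ in the directions of approximate solutions. The key lemma says that, in the directions of smaller slope, the resolvent gains a fixed distance towards $\bar x$, however far away it is applied.

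**LEMMA 3.2:** *Let $a<\tau$ be a real number and let $\eta>0$. There is $\kappa>0$ such that, for every $T'$, every unit vector $h$ with $\langle\bar x,h\rangle<a$ and every $t\ge\eta$,*
$$\|J^{T'}_\mu(\bar x+th)-\bar x\|\le t-\kappa+\sup_{\|x-\bar x\|\le\eta}\|J^{T'}_\mu x-J^T_\mu x\|.$$

*Proof:* We first find $\kappa>0$ such that $\|J^T_\mu(\bar x+\eta h)-\bar x\|\le\eta-\kappa$ for all these $h$. If there were none, there would be unit vectors $h_k$ with $\langle\bar x,h_k\rangle<a$ such that $u_k=J^T_\mu(\bar x+\eta h_k)$ satisfies $\|u_k-\bar x\|\to\eta$. By (2.2),
$$\|\bar x+\eta h_k-u_k\|^2\le\eta^2-\|u_k-\bar x\|^2\to0.$$
Since $(\bar x+\eta h_k-u_k)/\mu\in Tu_k$, the bounded sequence $(u_k)$ is stationary. Definition 3.1, applied to a tail of this sequence, gives $\tau\le a$, a contradiction.

Now, $J_\mu^{T'}$ being nonexpansive,
$$\|J^{T'}_\mu(\bar x+th)-\bar x\|\le(t-\eta)+\|J^{T'}_\mu(\bar x+\eta h)-J^T_\mu(\bar x+\eta h)\|+(\eta-\kappa).\qquad■$$

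**PROPOSITION 3.3:**

(i) *Either $0\le\tau\le\|\bar x\|$ or $\tau=+\infty$. The second case occurs if and only if* (P) *is well posed.*

(ii) *We have*
$$\tau\le\tau_S:=\inf_{s\in S\setminus\{\bar x\}}\frac{\langle\bar x,s-\bar x\rangle}{\|s-\bar x\|}.$$
*Equality holds if $J^T_\mu$ maps bounded sets into relatively compact sets, in particular if $\dim H<+\infty$.*

(iii) *If the graph of $T$ is affine, then $\tau\in\{0,+\infty\}$.*

(iv) *For $\lambda>0$, $y(\lambda)=\bar x$ if and only if $\lambda\ge\ell(T)$.*

*Proof:* (i) For a sequence as in definition 3.1, weak compactness and (2.1) give $\liminf\langle\bar x,u_k-\bar x\rangle\ge0$. So the lower limit in the definition lies in $[0,\|\bar x\|]$. If (P) is well posed, there is no such sequence and $\tau=+\infty$.

Conversely, let $\tau=+\infty$ and $\eta>0$. Apply lemma 3.2 with $a=\|\bar x\|+1$ and $T'=T$. Let $v\in Tu$ and $\|u-\bar x\|\ge\eta$. Since $u=J^T_\mu(u+\mu v)$, we have $\|u+\mu v-\bar x\|\ge\eta$, and therefore $\|u-\bar x\|\le\|u+\mu v-\bar x\|-\kappa$. Thus $\mu\|v\|\ge\kappa$. Every stationary sequence therefore converges to $\bar x$.

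(ii) Constant sequences in $S$ are stationary, whence the inequality. Under the compactness assumption, a bounded stationary sequence $u_k=J^T_\mu(u_k+\mu v_k)$ is relatively compact. If it stays away from $\bar x$, its cluster points lie in $S\setminus\{\bar x\}$, which gives $\tau\ge\tau_S$.

(iii) If $(u_k)$ is as in definition 3.1, so is $(2\bar x-u_k)$, and the quotients change sign. Hence $\tau\le0$ whenever $\tau$ is finite.

(iv) The equality $y(\lambda)=\bar x$ means $-\bar x/\lambda\in T\bar x$, and $T\bar x$ is a closed convex set containing $0$. ■

*Remark 3.4:* The projection of $z$ onto $S$ is $\bar x$ if and only if $\langle z-\bar x,s-\bar x\rangle\le0$ for all $s\in S$. So $\tau_S$ is the radius of the largest ball centred at $0$ which projects entirely onto $\bar x$. It is positive exactly when $-\bar x$ is interior to the normal cone of $S$ at $\bar x$.

## 4. THE PERTURBED TIKHONOV ALGORITHM AND ITS RECURSIVE FORM

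We treat (PTR) as the case $\alpha_n=1$ of the rule

$$\text{(R)}\qquad x_n=J^{T^n}_{\lambda_n}\big((1-\alpha_n)x_{n-1}\big)+e_n,\qquad n\in\mathbb N^*,$$

where $x_0\in H$ is given. The hypothesis on the parameters is

$$\text{(H)}\qquad\lambda_n\ge\mu,\qquad0\le\alpha_n\le1,\qquad\sum\alpha_n=+\infty,\qquad\alpha_n/\lambda_n\to0.$$

When $\tau$ is finite, we associate with a nonnegative sequence $(\sigma_n)$ the scalar sequence

$$w_0=0,\qquad w_n=\big[(1-\alpha_n)w_{n-1}+\sigma_n-\tau\alpha_n\big]^+.\tag{4.1}$$

Our first theorem needs a rate of approximation at the single point $\bar x$ only.

**THEOREM 4.1:** *Assume* (H) *and*

(i) *$J^{T^n}_\mu\to J^T_\mu$ uniformly on a ball of centre $\bar x$ and radius $\eta_0>0$;*

(ii) *$e_n\to0$;*

(iii) *$\sigma_n\ge\dfrac{\lambda_n}\mu\|J^{T^n}_\mu\bar x-\bar x\|+\|e_n\|$ for all $n$.*

*Let $(x_n)$ be generated by* (R). *If $\tau=+\infty$, then $x_n\to\bar x$. If $\tau<+\infty$, then*
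$$\limsup_{n\to+\infty}\big(\|x_n-\bar x\|-w_n\big)\le0.\tag{4.2}$$

*Proof:* Set $r_n=\|x_n-\bar x\|$ and $\Delta_n=\sup_{\|x-\bar x\|\le\eta_0}\|J^{T^n}_\mu x-J^T_\mu x\|$. Fix $\eta\in\,]0,\eta_0]$. Take $a=\tau-\eta$ if $\tau$ is finite and $a=\|\bar x\|+1$ otherwise. Let $\kappa$ be given by lemma 3.2.

**1°** *A one-step inequality.* Put
$$\theta_n=\mu/\lambda_n,\qquad\xi_n=x_n-e_n,\qquad\zeta_n=\theta_n(1-\alpha_n)x_{n-1}+(1-\theta_n)\xi_n.$$
By (2.3), $\xi_n=J^{T^n}_\mu\zeta_n$. Write $\zeta_n=\bar x+t_nh_n$ with $t_n\ge0$ and $\|h_n\|=1$. Then
$$t_nh_n=\theta_n\big[(1-\alpha_n)(x_{n-1}-\bar x)-\alpha_n\bar x\big]+(1-\theta_n)(\xi_n-\bar x).$$
Taking the scalar product with $h_n$, we get
$$t_n\le\theta_n\big[(1-\alpha_n)r_{n-1}-\alpha_n\langle\bar x,h_n\rangle\big]+(1-\theta_n)\|\xi_n-\bar x\|.$$
Consequently, for every real $b$ such that $\|\xi_n-\bar x\|\le t_n+b$,
$$r_n\le(1-\alpha_n)r_{n-1}-\alpha_n\langle\bar x,h_n\rangle+\frac{\lambda_n}\mu\,b+\|e_n\|.\tag{4.3}$$
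By nonexpansiveness, $b=\|J^{T^n}_\mu\bar x-\bar x\|$ is always allowed.

**2°** *Three cases.* If $t_n<\eta$, then for large $n$
$$r_n\le\eta+\Delta_n+\|e_n\|\le2\eta.\tag{4.4}$$

If $t_n\ge\eta$ and $\langle\bar x,h_n\rangle\ge a$, then (4.3) and (iii) give
$$r_n\le(1-\alpha_n)r_{n-1}-a\alpha_n+\sigma_n.\tag{4.5}$$

If $t_n\ge\eta$ and $\langle\bar x,h_n\rangle<a$, lemma 3.2 allows $b=\Delta_n-\kappa$. By (H), (i) and (ii), we have for large $n$
$$\alpha_n(\|\bar x\|+|a|)+\frac{\lambda_n}\mu\Delta_n+\|e_n\|\le\frac{\kappa\lambda_n}{2\mu}.$$
Since $\lambda_n\ge\mu$, (4.3) then gives
$$r_n\le(1-\alpha_n)r_{n-1}-|a|\alpha_n-\kappa/2.\tag{4.6}$$

**3°** *Conclusion for $\tau=+\infty$.* The second case cannot occur, so $r_n\le\max\{2\eta,\ r_{n-1}-\kappa/2\}$ for large $n$. Hence $r_n\le2\eta$ eventually, and $\eta$ is arbitrarily small.

**4°** *Conclusion for $\tau<+\infty$.* Inequality (4.6) implies (4.5), so (4.4) or (4.5) holds for each large $n$. Set $D_n=r_n-w_n-2\eta$. Under (4.4), $D_n\le0$. Under (4.5), definition (4.1) gives
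$$D_n\le(1-\alpha_n)(r_{n-1}-w_{n-1})+\eta\alpha_n-2\eta\le(1-\alpha_n)D_{n-1}.$$
In both cases $D_n^+\le(1-\alpha_n)D_{n-1}^+$. As $\sum\alpha_n=+\infty$, $D_n^+\to0$. Letting $\eta\to0$ proves (4.2). ■

For (PTR), $w_n=(\sigma_n-\tau)^+$. If $\tau$ is finite and $\lambda_n\to+\infty$, hypotheses (i) and (ii) therefore give
$$\limsup\|x_n-\bar x\|\le\Big(\frac1\mu\limsup\lambda_n\|J_\mu^{T^n}\bar x-\bar x\|-\tau\Big)^+.$$
We now show that, whatever the operator, $\tau$ cannot be replaced by a larger number.

**DEFINITION 4.2:** *Let $T$, $\rho$, $x_0$, $(\lambda_n)$ and $(\alpha_n)$ be given. Nonnegative tolerances $(\delta_n,\varepsilon_n)$ are admissible if the sequence generated by* (R) *converges to $\bar x$ for all $(T^n)$ and $(e_n)$ such that*
$$\delta_{\mu,\rho}(T^n,T)\le\delta_n,\qquad\|e_n\|\le\varepsilon_n,\qquad\forall n\in\mathbb N^*.$$

**THEOREM 4.3:** *Assume* (H) *and $\|\bar x\|<\rho\le+\infty$, and set $\sigma_n=\lambda_n\delta_n/\mu+\varepsilon_n$.*

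*If $\tau=+\infty$, the tolerances are admissible if and only if $\delta_n\to0$ and $\varepsilon_n\to0$.*

*If $\tau<+\infty$, the following assertions are equivalent:*

a) *the tolerances are admissible;*

b) *$\delta_n\to0$, $\varepsilon_n\to0$ and*
$$\limsup_{m\to+\infty}\ \sup_{k\ge m}\ \frac{\sum_{n=m}^k(\sigma_n-\tau\alpha_n)}{1+\sum_{n=m}^k\alpha_n}\le0;\tag{4.7}$$

c) *$\delta_n\to0$, $\varepsilon_n\to0$ and the sequence* (4.1) *tends to $0$.*

*Whenever the tolerances are not admissible, convergence to $\bar x$ already fails for some translates $T^n=T_{c_n}$, with $\|c_n\|\le\delta_n$, and some errors with $\|e_n\|\le\varepsilon_n$.*

*Proof:* Theorem 4.1 gives the sufficiency for $\tau=+\infty$, and also c) ⇒ a). Lemma 2.4 gives b) ⇒ c). Only the necessity statements remain.

By lemma 2.2, the choice $T^n=T_{\delta_nh}$, $e_n=\varepsilon_nh$, with $\|h\|=1$, respects the tolerances and produces
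$$x_n=(\delta_n+\varepsilon_n)h+J^T_{\lambda_n}\big((1-\alpha_n)x_{n-1}+(\lambda_n/\mu-1)\delta_nh\big).\tag{4.8}$$

**1°** *Admissible tolerances tend to zero.* Given $x_{n-1}$, let $x^+$ and $x^-$ be the points (4.8) obtained with $h$ and $-h$. Since $J^T_{\lambda_n}$ is monotone and $\lambda_n\ge\mu$,
$$\langle x^+-x^-,h\rangle\ge2(\delta_n+\varepsilon_n).$$
One of the two points is thus at distance at least $\delta_n+\varepsilon_n$ from $\bar x$. We choose it at each step. This argument uses no part of (H) other than $\lambda_n\ge\mu$.

**2°** *Construction when $\tau$ is finite, $\delta_n+\varepsilon_n\to0$, and* (4.7) *fails.* There are $\gamma>0$ and disjoint integer intervals $I_j=[m_j,k_j]$, with $2\le m_j\to+\infty$, such that
$$\Sigma_j-\tau A_j\ge2\gamma(1+A_j),\qquad\text{where}\quad\Sigma_j=\sum_{n\in I_j}\sigma_n,\quad A_j=\sum_{n\in I_j}\alpha_n.$$
By definition 3.1, after extracting a subsequence, there are points $u_j=\bar x+t_jh_j$ and $v_j\in Tu_j$ with
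$$\|h_j\|=1,\qquad0<\inf t_j\le\sup t_j<+\infty,\qquad\langle\bar x,h_j\rangle\le\tau+\gamma,\qquad\|v_j\|\sum_{n\in I_j}\lambda_n\to0.$$
The numbers $G_j=\Sigma_j-A_j\langle\bar x,h_j\rangle$ satisfy $G_j\ge\gamma(1+A_j)$ and $\Sigma_j\le G_j+\|\bar x\|A_j$. Denoting by $C$ various constants independent of $j$ and $n$, we thus have
$$1+A_j+\Sigma_j\le CG_j.\tag{4.9}$$
For $n\in I_j$ we use (4.8) with $h=h_j$. For the other $n$ we take $T^n=T$ and $e_n=0$.

**3°** *The resulting sequence does not converge to $\bar x$.* Suppose it does. Then
$$\omega_j=\sup_{n\ge m_j-1}\big(\|x_n-\bar x\|+\delta_n+\varepsilon_n\big)\to0.$$
For $n\in I_j$, set $z_n=x_n-(\delta_n+\varepsilon_n)h_j$, so that $\|z_n-\bar x\|\le\omega_j$. Formula (4.8) means
$$x_{n-1}-x_n-\alpha_nx_{n-1}+\sigma_nh_j\in\lambda_nTz_n.$$
Since $v_j\in Tu_j$, monotonicity gives
$$\langle\sigma_nh_j-\alpha_nx_{n-1},u_j-z_n\rangle\le\langle x_{n-1}-x_n,z_n-u_j\rangle+C\lambda_n\|v_j\|.\tag{4.10}$$
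As $u_j-z_n=t_jh_j+(\bar x-z_n)$, the left side is at least
$$t_j\big(\sigma_n-\alpha_n\langle\bar x,h_j\rangle\big)-C\omega_j(\sigma_n+\alpha_n).$$
On the right side, $\delta_n+\varepsilon_n\le\sigma_n$ and $\|x_{n-1}-x_n\|\le2\omega_j$ give
$$\langle x_{n-1}-x_n,z_n-u_j\rangle\le\tfrac12\|x_{n-1}-u_j\|^2-\tfrac12\|x_n-u_j\|^2+2\omega_j\sigma_n.$$
We sum (4.10) over $I_j$. The squares telescope to at most $C\omega_j$, because $x_{m_j-1}$ and $x_{k_j}$ are both within $\omega_j$ of $\bar x$. Hence
$$t_jG_j\le C\omega_j(1+A_j+\Sigma_j)+C\|v_j\|\sum_{n\in I_j}\lambda_n.$$
Dividing by $G_j\ge\gamma$ and using (4.9), we obtain $t_j\to0$, a contradiction. ■

For (PTR), the assumption $\lambda_n\to+\infty$ can also be removed, and we obtain our main result.

**THEOREM 4.4:** *Assume $\lambda_n\ge\mu$ for all $n$ and $\|\bar x\|<\rho\le+\infty$. The tolerances $(\delta_n,\varepsilon_n)$ are admissible for* (PTR) *if and only if*

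(i) $\liminf\lambda_n\ge\ell(T)$;

(ii) $\delta_n\to0$ *and* $\limsup\lambda_n\delta_n\le\mu\,\tau(T)$;

(iii) $\varepsilon_n\to0$.

*Proof:* The rule is not recursive, so we may argue on subsequences. Along a subsequence with $\lambda_n\to+\infty$, theorem 4.3 with $\alpha_n=1$ says that admissibility is equivalent to (ii) and (iii).

Assume (i)-(iii). Every subsequence has a further subsequence along which $\lambda_n\to\lambda\in[\mu,+\infty]$. If $\lambda=+\infty$, then $x_n\to\bar x$ along it, as just observed. If $\lambda$ is finite, then $\lambda_n\delta_n\to0$ along it, so $x_n\to y(\lambda)$ by lemma 2.3, and $y(\lambda)=\bar x$ by proposition 3.3 (iv). Hence the whole sequence converges to $\bar x$.

Conversely, assume admissibility. Part 1° of the previous proof gives $\delta_n\to0$ and $\varepsilon_n\to0$. If (ii) failed, $\lambda_n\delta_n$ would stay above a constant larger than $\mu\tau$ along a subsequence. Then $\lambda_n\to+\infty$ along it, which contradicts the first paragraph. If (i) failed, a subsequence of $(\lambda_n)$ would tend to some $\lambda<\ell(T)$, and the unperturbed points would tend to $y(\lambda)\ne\bar x$ along it. ■

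The same threshold governs perturbations of the right-hand side.

**COROLLARY 4.5:** *Assume $0<\lambda_n\to+\infty$ and $0\le\beta_n\to0$. The solutions of $p_n\in Tx_n+x_n/\lambda_n$ converge to $\bar x$ for all $(p_n)$ with $\|p_n\|\le\beta_n$ if and only if $\limsup\lambda_n\beta_n\le\tau$.*

*Proof:* We may assume $\lambda_n\ge\mu$. We have $x_n=J^T_{\lambda_n}(\lambda_np_n)=J^{T-p_n}_{\lambda_n}0$. Since $J^{T-p}_\mu x=J^T_\mu(x+\mu p)$, we also have $\delta_{\mu,\infty}(T-p_n,T)\le\mu\beta_n$, and sufficiency follows from theorem 4.4.

If the condition fails, theorem 4.3 with $\delta_n=\mu\beta_n$ and $\varepsilon_n=0$ provides $c_n$, with $\|c_n\|\le\mu\beta_n$, such that $c_n+J^T_{\lambda_n}((\lambda_n/\mu-1)c_n)\not\to\bar x$. Take $p_n=(1/\mu-1/\lambda_n)c_n$. ■

*Remark 4.6:* The condition $\rho>\|\bar x\|$ cannot be relaxed to $\rho\ge\|\bar x\|$. For $T=I$ we have $\bar x=0$ and $\tau=+\infty$. If $\lambda_n\to+\infty$ and $\|h\|=1$, the constant operators $T^n=-h/\lambda_n$ satisfy $\delta_{\mu,0}(T^n,T)\to0$, whereas $J^{T^n}_{\lambda_n}0=h$.

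*Remark 4.7:* Estimate (4.2) is attained. On $H=\mathbb R$, the operator $T=\partial\Psi_{[\tau,+\infty[}$ has least norm zero $\tau$ and threshold $\tau$. Starting from $x_0=\tau$, formula (4.8) with $h=1$ gives, by induction,
$$x_n-\tau=\max\{\delta_n+\varepsilon_n,\ (1-\alpha_n)(x_{n-1}-\tau)+\sigma_n-\tau\alpha_n\}\ge w_n.$$
Theorem 4.3 thus says that, under (H), every operator with finite threshold has the same admissible tolerances as the normal cone of a half-line.

## 5. COMPARISON WITH EARLIER RESULTS ON THE TIKHONOV AND PROXIMAL ALGORITHMS

Theorem 4.3 of [15] follows from theorem 4.4 after discarding finitely many indices. For $\lambda_n\to+\infty$, $\delta_n\to0$ and $\varepsilon_n\to0$, there are exactly three situations.

— If $\tau=0$, the condition $\lambda_n\delta_n\to0$ of [15] is necessary and sufficient. By proposition 3.3, this covers all affine problems which are not well posed, in agreement with [7] (proposition 1.6) and [13].

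— If $0<\tau<+\infty$, the problem is not well posed, and yet $\lambda_n$ may be taken proportional to $1/\delta_n$. The constant may be as large as $\mu\tau$, this value included, and no larger.

— If $\tau=+\infty$, no coupling is needed. The choice $\lambda_n\beta_n=\text{const}$ in [7] (proposition 2.2) belongs to this case.

In particular, if a single admissible choice has $\limsup\lambda_n\delta_n>\mu\|\bar x\|$, then (P) is well posed.

Necessity is always meant in the sense of definition 4.2: a particular sequence $(T^n)$ may well give convergence above the threshold. Our results are confined to Hilbert spaces and to resolvents converging uniformly near $\bar x$, so they do not contain the Banach space theorems of [1] and [2].

Two ingredients have precedents. Rates of approximation imposed only at solutions appear in U. Mosco [12] and in [1]. Perturbing along an approximate null vector is the usual device for linear lower bounds ([13], lemma 3.6), and the construction in theorem 4.3 is a nonlinear, multi-step version of it.

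For $\alpha_n<1$, rule (R) is a proximal step for $T^n+(\alpha_n/\lambda_n)I$. It is the prox-Tikhonov method of N. Lehdili and A. Moudafi [10], in the form given by H. K. Xu [16]. It allows bounded $\lambda_n$, and so avoids the bad conditioning discussed in [15], section 5. The customary hypotheses for methods of this type are that the errors are summable or are $o(\alpha_n)$; see [16] and O. A. Boikanyo and G. Moroşanu [6]. When $\tau>0$, errors of the exact order of $\alpha_n$ are tolerated as well.

**COROLLARY 5.1:** *Assume* (H), *$\rho>\|\bar x\|$, $\tau<+\infty$, $\delta_n\to0$ and $\varepsilon_n\to0$, and set $\sigma_n=\lambda_n\delta_n/\mu+\varepsilon_n$.*

(i) *If $\sigma_n\le(\tau+\gamma_n)\alpha_n+s_n$, with $\gamma_n\to0$ and $\sum|s_n|<+\infty$, the tolerances are admissible for* (R).

(ii) *If $\sigma_n\ge r\alpha_n$ for some $r>\tau$ and all large $n$, they are not.*

*Proof:* In case (i), the quotient in (4.7) is at most $\sup_{n\ge m}|\gamma_n|+\sum_{n\ge m}|s_n|$. In case (ii), for large $m$, its supremum over $k$ is at least $r-\tau$. ■

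## 6. APPLICATION TO CONVEX OPTIMIZATION

Let $T=\partial f$, where $f$ is proper, closed and convex and attains its minimum. The translates $T_c$ are again subdifferentials. Theorems 4.3 and 4.4 therefore remain true if all the $T^n$ are required to be subdifferentials.

One may also measure the perturbation on the functions. Recall ([5], chapter 12) that
$$f_\mu(x)=\min_y\Big\{f(y)+\frac1{2\mu}\|y-x\|^2\Big\}$$
is convex, that the minimum is attained at $J_\mu^{\partial f}x$, and that $\nabla f_\mu=(I-J^{\partial f}_\mu)/\mu$ is $1/\mu$-Lipschitz. Following [3], set
$$d_{\mu,\rho}(g,f)=\sup_{\|x\|\le\rho}|g_\mu(x)-f_\mu(x)|.$$
Corollary 6.6 of [15] requires $\lambda_n[d_{1,\rho}(f^n,f)]^{1/2}\to0$. The exact condition is the following. Its sufficiency rests on classical arguments (compare [14]). The point is that, for this metric, no finite positive threshold occurs.

**THEOREM 6.1:** *Assume $\|\bar x\|<\rho<+\infty$, $0<\lambda_n\to+\infty$ and $0\le d_n\to0$. The following assertions are equivalent:*

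a) *$x_n=J^{\partial f^n}_{\lambda_n}0$ converges to $\bar x$ for all proper closed convex $f^n$ with $d_{\mu,\rho}(f^n,f)\le d_n$;*

b) *$\lambda_nd_n\to0$, or every minimizing sequence of $f$ converges to $\bar x$.*

*Proof:* We may assume $\min f=0$ and $\lambda_n>\mu$.

**1°** *All minimizing sequences converge to $\bar x$ if and only if $\tau=+\infty$.* A bounded stationary sequence is minimizing, since $f(u_k)\le\langle v_k,u_k-\bar x\rangle$. This proves one implication. Conversely, if $f(z_k)\to0$, then $u_k=J_1^{\partial f}z_k$ satisfies $\|u_k-z_k\|^2\le2f(z_k)$, so $(u_k)$ is stationary. If $\tau=+\infty$, proposition 3.3 gives $u_k\to\bar x$, hence $z_k\to\bar x$.

**2°** *If $\tau=+\infty$, then* a) *holds.* Choose $\rho'\in\,]\|\bar x\|,\rho[$. The gradient of $\varphi=f^n_\mu-f_\mu$ is $2/\mu$-Lipschitz. For $\|x\|\le\rho'$ and $0<t\le\rho-\rho'$, Taylor's formula in the direction of $\nabla\varphi(x)$ gives $t\|\nabla\varphi(x)\|\le2d_n+t^2/\mu$. Hence
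$$\delta_{\mu,\rho'}(\partial f^n,\partial f)\le2\mu d_n/t+t.$$
As $t$ is arbitrarily small, the left side tends to $0$, and theorem 4.4 applies.

**3°** *If $\lambda_nd_n\to0$, then* a) *holds.* For a proper closed convex $g$, (2.3) shows that $\zeta=(1-\mu/\lambda_n)J^{\partial g}_{\lambda_n}0$ satisfies $\nabla g_\mu(\zeta)=-\zeta/(\lambda_n-\mu)$. So $\zeta$ is the minimizer of
$$g_\mu+\frac{\|\cdot\|^2}{2(\lambda_n-\mu)}.\tag{6.1}$$
Let $\zeta_n$ be this point for $g=f$. It tends to $\bar x$ by theorem 4.4, and $\|\zeta_n\|\le\|\bar x\|$. Let $\zeta_n'$ minimize (6.1) for $g=f^n$ over the ball $\|x\|\le\rho$. Adding the two strong convexity inequalities gives
$$\|\zeta_n'-\zeta_n\|^2\le2(\lambda_n-\mu)d_n\to0.$$
For large $n$, $\zeta'_n$ is therefore interior to the ball, so it is the global minimizer $(1-\mu/\lambda_n)x_n$. Hence $x_n\to\bar x$.

Now suppose that b) fails. Then $\tau$ is finite and, along a subsequence, $\lambda_nd_n\ge c>0$. It suffices to construct $f^n$ for the large indices of this subsequence, and to take $f^n=f$ elsewhere.

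**4°** *If $\tau=0$, then* a) *fails.* For $g=f-\langle p,\cdot\rangle$, completing the square gives
$$g_\mu(x)=f_\mu(x+\mu p)-\langle p,x\rangle-\tfrac\mu2\|p\|^2.$$
Since $f_\mu$ is Lipschitz on bounded sets, there is $C>0$ with $d_{\mu,\rho}(g,f)\le C\|p\|$ for $\|p\|\le1$. Corollary 4.5, with $\beta_n=c/(C\lambda_n)$, provides $p_n$ such that the functions $f^n=f-\langle p_n,\cdot\rangle$ contradict a).

**5°** *If $0<\tau<+\infty$, then* a) *fails.* A weak subsequential limit $s\in S$ of a sequence as in definition 3.1 satisfies $q=\langle\bar x,s-\bar x\rangle>0$. Moving $s$ towards $\bar x$ along the segment joining them, we may assume
$$0<3q\le c,\qquad\|s-\bar x\|^2<2q.$$
Set
$$L(y)=2\langle\bar x,s-y\rangle,\qquad f^n=\max\{f,\ L/\lambda_n\}.$$
Then $f^n(s)=0$, $L(\bar x)=2q$, and $L\le2q$ on $S$ by (2.1).

For large $n$, $L\le3q+\lambda_nf$ on the ball $\|y-\bar x\|\le2\rho$. Otherwise there would be a bounded minimizing sequence on which $L>3q$, hence a point of $S$ where $L\ge3q$. This ball contains $J^{\partial f}_\mu x$ whenever $\|x\|\le\rho$. For these $x$, we deduce
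$$0\le f^n_\mu(x)-f_\mu(x)\le3q/\lambda_n\le d_n.$$
Finally, $x_n$ minimizes $\lambda_nf^n+\frac12\|\cdot\|^2$, so $L(x_n)+\frac12\|x_n\|^2\le\frac12\|s\|^2$. If $x_n\to\bar x$, we would obtain $2q\le q+\frac12\|s-\bar x\|^2<2q$, which is absurd. ■

## 7. EXAMPLES

**Example 1: a semicoercive obstacle problem.** Let $\Omega$ be a bounded connected Lipschitz domain, $H=L^2(\Omega)$, and $g\in H$ with $\int_\Omega g=0$. The minimizers over $H^1(\Omega)$ of
$$E(u)=\frac12\int_\Omega|\nabla u|^2-\int_\Omega gu$$
are the functions $u_0+t$, $t\in\mathbb R$, where $\int_\Omega u_0=0$. Let $\psi$ be measurable, with
$$0<t_0=\operatorname{ess\,sup}(\psi-u_0)<+\infty.$$
Put $f(u)=E(u)$ if $u\in H^1(\Omega)$ and $u\ge\psi$ a.e., and $f(u)=+\infty$ otherwise.

Then $S=\{u_0+t:\ t\ge t_0\}$ and $\bar x=u_0+t_0$. The resolvent maps bounded sets into bounded sets on which $f$ is bounded above. Such sets are bounded in $H^1(\Omega)$, hence relatively compact in $H$. Proposition 3.3 (ii) gives
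$$\tau(\partial f)=t_0\,|\Omega|^{1/2}.$$
The exact coupling condition is therefore $\limsup\lambda_n\delta_n\le\mu\,t_0|\Omega|^{1/2}$.

**Example 2: one solution set, all thresholds in $[0,1]$.** In $H=\mathbb R\times\ell^2$, take $\beta\ge0$ and
$$C=\{(s,z):\ s\ge1,\ \|z\|\le\beta(s-1)\},\qquad f(s,z)=\Psi_C(s,z)+\frac12\sum_{j\ge1}\frac{z_j^2}{j}.$$
For every $\beta$, $S=[1,+\infty[\,\times\{0\}$, $\bar x=(1,0)$ and $\tau_S=1$.

The quotient in definition 3.1 is at least $(1+\beta^2)^{-1/2}$ on $C\setminus\{\bar x\}$. Let $(b_k)$ be the canonical basis of $\ell^2$. The points $u_k=(2,\beta b_k)$ achieve this value, and they form a stationary sequence because $(0,\beta b_k/k)\in\partial f(u_k)$. Thus
$$\tau(\partial f)=(1+\beta^2)^{-1/2}.$$
With $C=[1,+\infty[\,\times\ell^2$, the solution set is unchanged, and the stationary sequence $(1,b_k)$ gives $\tau=0$. Approximate solutions therefore cannot be replaced by exact ones in definition 3.1.
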